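\documentclass[smallextended]{svjour3}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\di}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\journalname{}

\begin{document}
\title{Limits of Criteria for Metric 2-Regularity beyond Polyhedral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Metric 2-regularity requires the least singular value function of a coderivative to grow at least linearly in a given direction. Jelitte and Mordukhovich found verifiable sufficient conditions for this property. We study how far such conditions can be improved, first for quadratic equations constrained to Cartesian powers of a closed convex cone. If the cone is polyhedral with rational data, metric 2-regularity at the origin is decided by linear programming. For every nonpolyhedral closed convex cone, deciding it is coNP-hard after a fixed linear change of variables. An unconditional bound accompanies this result. When just one equation is nonlinear, the irregular second-order data form a union of two convex sets in the polyhedral case, whereas every nonpolyhedral cone yields examples requiring exponentially many. The hard directions are not tangent to the solution set, and for tangent directions we give an exact criterion over all closed convex cones. The hardness extends to Gfrerer regularity of conic constraint systems. Finally, for convex constraint sets that need not be cones, we realize every closed cone as the set of irregular directions of one fixed quadratic mapping. The unit normal bundles of these sets are smooth and share one Taylor series at the reference point.
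\end{abstract}

\section{Introduction}\label{sec.intro}

An equation or inclusion that is not metrically regular at a solution often becomes so upon moving away from that solution in a suitable direction. For smooth equations, this is the content of \emph{2-regularity} \cite{Av85,Tr84}. That notion has been extended to convex constraints \cite{AAI08,AI20} and underlies the stability theory of critical solutions \cite{IKS18}. Its counterparts for set-valued mappings are metric pseudo-regularity of order 2 \cite{Gf14}, called \emph{Gfrerer regularity} below, and Jelitte's \emph{metric 2-regularity}; see \cite{JM}. Recent covering theorems for degenerate generalized equations appear in \cite{IJ26,Ro26}.

Jelitte and Mordukhovich \cite{JM} characterize both notions by the subderivative of the \emph{least singular value} (LSV) function. Lower estimates of this subderivative lead them to sufficient conditions in which a constraint set enters only through its normal cone at the reference point. They give conditions for polyhedral sets and more restrictive ones for arbitrary closed sets. Their Examples~4--6 show that the polyhedral conditions need not be necessary and may cease to be sufficient on nonconvex manifolds. Closely related work of Benko and Mehlitz \cite{BM25} estimates the relevant pseudo-coderivatives through derivatives of the normal cone mapping. These results leave room for an exact and equally usable criterion over nonpolyhedral convex sets.

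Our main result shows that, for equations constrained to powers of a closed convex cone, \emph{polyhedrality is the exact limit} of such an improvement. Over every nonpolyhedral cone, we construct an affine family of systems parametrized by $a\in\R^d$, each with one quadratic equation and otherwise linear ones, whose metric 2-regularity fails precisely for $a\in\{0,1\}^d$. The construction needs no smoothness, curvature, or semialgebraicity. It gives an exponential lower bound on the number of convex pieces in an exact criterion and, in suitable fixed coordinates, coNP-hardness. Our second construction concerns convex sets that are not cones. There even the full Taylor series of a smooth unit normal bundle does not determine either regularity property.

Hardness results are known for local optimality \cite{MK87}, for the P-matrix property \cite{Co94}, and for second-order stationarity under rank constraints \cite{YGY25}. In our setting, the constraint set is convex and metric regularity itself is a convex feasibility question. The discrete choices arise from the boundary of the polar cone, which we reach through Klee's theorem on plane sections \cite{Kl59}.

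Section~\ref{sec.prelim} fixes the definitions. Section~\ref{sec.convex} treats two cases in which a convex criterion is exact. The main lower bounds are proved in Section~\ref{sec.lower} and transferred to Gfrerer regularity in Section~\ref{sec.gfrerer}. Section~\ref{sec.jets} contains the second construction, and Section~\ref{sec.conc} lists some remaining questions.

\section{Basic Definitions and Preliminaries}\label{sec.prelim}

All spaces are Euclidean, and the notation follows \cite{JM,RW}. In particular, $\nabla F$ is the transposed Jacobian of $F$, and $N_C$ is the normal cone mapping of $C$. The graphical derivative and the limiting coderivative of $S$ are $DS$ and $D^*S$. The indicator mapping $\Delta_C$ equals $\{0\}$ on $C$ and is empty elsewhere. For a closed convex cone $K$ with polar $K^\circ$, we have $N_K(w)=K^\circ\cap w^\perp$ whenever $w\in K$. \emph{The reference point is always the origin.}

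Let $S$ be a closed-graph mapping with $0\in S(0)$. The LSV function of its coderivative is
\[
\Reg(u,y;S):=\inf_{\|z\|=1}\di[0,D^*S(u|y)(z)]
\]
on $\gph S$, and it is $\infty$ elsewhere. Put
\[
\kappa_S(w,\eta):=\liminf_{\substack{t\searrow0\\(w',\eta')\to(w,\eta)}}\frac{\Reg(tw',t\eta';S)}{t}.
\]
If $S$ is metrically regular around $(0,0)$, then $\kappa_S\equiv\infty$. Otherwise $\Reg(0,0;S)=0$, and $\kappa_S$ is the subderivative of the LSV function at the origin.

\begin{definition}\label{def.reg}
Let $w\ne0$. The mapping $S$ is
\begin{enumerate}
\item[\bf(a)] \emph{Gfrerer regular} relative to $(w,\eta)$ if $\kappa_S(w,\eta)>0$;
\item[\bf(b)] \emph{metrically 2-regular} relative to $w$ if $DS(0|0)(w)\ne\varnothing$ and $\inf_\eta\kappa_S(w,\eta)>0$.
\end{enumerate}
\end{definition}

These are the characterizations in \cite[Theorems~11(c) and 6(c)]{JM}, the former going back to \cite{Gf14}. We apply them to constrained equations $F+\Delta_C$ and to constraint systems $G-C$, where $F,G$ are continuously differentiable and $C$ is closed and convex. The original formulation \cite[Definition~6]{JM} involves a bound on $DS(0|0)(w)$. This set has at most one element for constrained equations. For constraint systems it is usually unbounded, and (b) specifies our meaning in that case.

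The coderivative rules in \cite[Lemmas~5 and 7]{JM} give, for $u\in C$,
\begin{align}
\Reg(u,F(u);F+\Delta_C)&=\min_{\|z\|=1}\di[\nabla F(u)z,N_C(u)],\label{f.regF}\\
\Reg(x,G(x)-u;G-C)&=\inf\{\|\nabla G(x)y\|\mid y\in N_C(u),\ \|y\|=1\}.\label{f.regG}
\end{align}

\begin{lemma}\label{l.seq}
Let $K\subset\R^n$ be a closed convex cone, and let $w\in K\setminus\{0\}$. Suppose that $F:\R^n\to\R^m$ is continuously differentiable, $F(0)=0$, and $\nabla F$ is semidifferentiable at $0$ for $w$. Denote
\[
A:=\nabla F(0),\qquad B:=(\nabla F)'(0;w).
\]
Then $F+\Delta_K$ fails to be metrically 2-regular relative to $w$ if and only if there are $t_k\searrow0$, $w^k\to w$ in $K$, $y^k\in N_K(w^k)$, and $z^k\to z\ne0$ with
\begin{equation}\label{f.seq}
y^k=(A+t_kB)z^k+o(t_k).
\end{equation}
\end{lemma}
{\bf Proof}. The graphical derivative of $F+\Delta_K$ at $w$ is $\{A^\top w\}$. Insert $N_K(tw')=N_K(w')$ and $\nabla F(tw')=A+tB+o(t)$, where $t\searrow0$ and $w'\to w$, into \eqref{f.regF}. Compactness of the unit sphere gives one implication. Dividing \eqref{f.seq} by $\|z^k\|$ gives the other.\qed

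\medskip
A linear change of variables $u=T\tilde u$ multiplies $A$, $B$, and all normals by $T^\top$. It therefore preserves the property in Lemma~\ref{l.seq}.

\section{Convex Criteria for Metric 2-Regularity}\label{sec.convex}

We begin with the positive results against which the lower bounds should be compared. Part (a) below is a variant of \cite[Corollary~2 and Theorem~9]{JM}. Part (c) is an elementary relative of the polyhedral calculations in \cite{BM25}, and we claim no novelty for it. The proof of (b) uses a projection form of the Br{\o}ndsted--Rockafellar argument \cite{BR65}.

\begin{theorem}\label{t.convex}
In the setting of Lemma~{\rm\ref{l.seq}}, the following assertions hold.
\begin{enumerate}
\item[\bf(a)] The mapping $F+\Delta_K$ is metrically 2-regular relative to $w$ if
\begin{equation}\label{f.closure}
\big[Az\in N_K(w),\quad Bz\in\cl(\rge A+K^\circ)\big]\Longrightarrow z=0.
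\end{equation}
\item[\bf(b)] Condition \eqref{f.closure} is also necessary if $w$ is tangent at $0$ to $K\cap F^{-1}(0)$.
\item[\bf(c)] If $K$ is polyhedral, metric 2-regularity relative to $w$ is equivalent to
\begin{equation}\label{f.poly}
\big[Az\in N_K(w),\quad Bz\in\rge A+N_K(w)\big]\Longrightarrow z=0.
\end{equation}
\end{enumerate}
\end{theorem}
{\bf Proof}. Any sequences satisfying \eqref{f.seq} yield
\begin{equation}\label{f.limits}
Az=\lim y^k\in N_K(w),\qquad Bz=\lim\,(y^k-Az^k)/t_k.
\end{equation}
Since $y^k\in K^\circ$, this proves (a).

If $K$ is polyhedral, then $N_K(w^k)\subset N_K(w)$ for large $k$, and $\rge A+N_K(w)$ is closed. Thus \eqref{f.limits} also proves sufficiency in (c). Conversely, let $z\ne0$, $Az\in N_K(w)$, and $Bz=A\nu+\eta$ with $\eta\in N_K(w)$. Then \eqref{f.seq} holds with $w^k=w$, $z^k=z-t_k\nu$, and $y^k=Az+t_k\eta$.

For (b), take $s_k\searrow0$ and $\tilde w^k\to w$ in $K$ with $F(s_k\tilde w^k)=0$. Integrating the expansion of $\nabla F$ along $[0,s_k\tilde w^k]$ gives
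\[
0=A^\top\tilde w^k+\tfrac12s_kB^\top w+o(s_k).
\]
Consequently,
\begin{equation}\label{f.tangent}
A^\top w=0,\qquad \la Bz,w\ra\ge0\quad\text{whenever }Az\in K^\circ.
\end{equation}
Suppose that $z\ne0$ violates \eqref{f.closure}, and choose $\nu^k$ and $\eta^k\in K^\circ$ with $A\nu^k+\eta^k\to Bz$. By \eqref{f.tangent}, the nonpositive numbers $\la\eta^k,w\ra$ tend to $\la Bz,w\ra\ge0$, hence to zero. Choose $t_k\searrow0$ with $t_k\nu^k\to0$, and set
\[
z^k:=z-t_k\nu^k,\qquad v^k:=t_k^{-1}Az+\eta^k\in K^\circ.
\]
Then $(A+t_kB)z^k=t_kv^k+o(t_k)$. Let $w^k$ be the projection of $w+v^k$ onto $K$, so that $\hat v^k:=w+v^k-w^k\in N_K(w^k)$. We obtain
\[
\|w^k-w\|^2=\|v^k-\hat v^k\|^2=\la w^k-w,v^k-\hat v^k\ra\le-\la w,v^k\ra=-\la w,\eta^k\ra\to0.
\]
Hence \eqref{f.seq} holds with $y^k=t_k\hat v^k$.\qed

\begin{remark}
In \cite[Remark~4]{JM}, it is asked whether the condition
\[
A^\top\mathcal L+B^\top(K\cap\ker A^\top)=\R^m,\qquad \mathcal L:=\operatorname{span}K,
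\]
from \cite{AI20} implies metric 2-regularity over polyhedral sets. For cones, it does so when $w$ is in the relative interior of $K$. Indeed, then $N_K(w)=\mathcal L^\perp$, and each $z$ in the premise of \eqref{f.poly} is orthogonal to the displayed sum. In general it does not: for $K=\R\times\R_+$, $F(u)=u_2$, and $w=(1,0)$, the condition holds while $z=-1$ violates \eqref{f.poly}.\qed
\end{remark}

To measure the size of a criterion, we fix the linear part of $F$ and vary a single quadratic term. For $w\ne0$, the quadratic form
\[
\varphi_{w,v}(u):=\frac{\la w,u\ra\la v,u\ra}{\|w\|^2}-\frac{\la v,w\ra\la w,u\ra^2}{2\|w\|^4}
\]
depends linearly on $v$ and satisfies $\nabla\varphi_{w,v}(w)=v$. Given $A\in\R^{n\times m}$, define
\begin{equation}\label{f.family}
F_v(u):=A^\top u+\varphi_{w,v}(u)e_1,
\end{equation}
where $e_1$ is the first coordinate vector. For this mapping, $Bz=z_1v$. The \emph{irregular set} $\Sigma(K,A,w)$ consists of those $v\in\R^n$ for which $F_v+\Delta_K$ is not metrically 2-regular relative to $w$.

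\begin{corollary}\label{c.poly}
If $K$ is a polyhedral convex cone, every irregular set $\Sigma(K,A,w)$ is a union of at most two convex sets. Given rational inequalities describing $K$, a rational quadratic mapping $F$ with $F(0)=0$, and a rational $w\in K\setminus\{0\}$, metric 2-regularity of $F+\Delta_K$ relative to $w$ is decidable in polynomial time.
\end{corollary}
{\bf Proof}. Apply \eqref{f.poly}. If $Az\in N_K(w)$ for some $z\ne0$ with $z_1=0$, the irregular set is $\R^n$. Otherwise it is the union of the cones $\epsilon(\rge A+N_K(w))$ over those $\epsilon\in\{-1,1\}$ for which $Az\in N_K(w)$ has a solution with $z_1=\epsilon$. For general $F$, testing \eqref{f.poly} amounts to $2m$ linear feasibility problems, one for each normalization $z_i=\pm1$.\qed

\section{Lower Bounds over Nonpolyhedral Cones}\label{sec.lower}

We now show that every nonpolyhedral closed convex cone can encode Boolean variables. Three lemmas prepare the construction. The first eliminates $z$ from \eqref{f.seq}.

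Fix a closed convex cone $K$, a direction $w\in K\setminus\{0\}$, a matrix $R$, and a linear functional $\lambda$. Call a vector $\beta$ \emph{attainable} if there are $t_k\searrow0$, $w^k\to w$ in $K$, and $y^k\in N_K(w^k)$ such that
\begin{equation}\label{f.attain}
y^k\to y\ne0,\qquad Ry^k/t_k\to\lambda(y)\beta.
\end{equation}

\begin{lemma}\label{l.attain}
Suppose that $A$ is injective, $\rge A=\ker R$, and $\lambda(Az)=z_1$ for all $z$. Then $v\in\Sigma(K,A,w)$ if and only if $Rv$ is attainable.
\end{lemma}
{\bf Proof}. Applying $R$ to \eqref{f.seq} gives \eqref{f.attain} with $y=Az$ and $\beta=Rv$. Conversely, \eqref{f.attain} with $\beta=Rv$ implies that $y^k-t_k\lambda(y)v$ has distance $o(t_k)$ from $\ker R$. Write this vector as $Az^k+o(t_k)$. By injectivity, $z^k$ converges to a vector $z\ne0$ with $Az=y$. Since $z_1=\lambda(y)$, we recover \eqref{f.seq}.\qed

\medskip
The second lemma selects a curve of normals. It rests on the following theorem of Klee \cite[Section~4]{Kl59}: a compact convex set of dimension at least two is a polytope if all its two-dimensional sections through a fixed relative interior point are polygons.

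\begin{lemma}\label{l.model}
Let $K\subset\R^n$ be a pointed nonpolyhedral closed convex cone with nonempty interior. After a linear change of variables, dual vectors can be written as $(\sigma,\lambda,\xi,\zeta)\in\R\times\R\times\R\times\R^{n-3}$ so that the following hold.
\begin{enumerate}
\item[\bf(a)] $K^\circ=\{\sigma\ge\Psi(\lambda,\xi,\zeta)\}$, where $\Psi$ is finite and sublinear, hence globally Lipschitz.
\item[\bf(b)] The function $\psi(\xi):=\Psi(1,\xi,0)$ is nonnegative, $\psi(0)=0$, and
\[
\delta(\xi):=\psi(\xi)-2\psi(\xi/2)
\]
is positive for all $\xi>0$.
\item[\bf(c)] Put $p(\xi):=(\psi(\xi),1,\xi,0)$. There are $\xi_k\searrow0$ and integer vectors $w',w''\in K$, both of the form $(-1,0,0,*)$, such that $p(\xi_k)$ is normal to $K$ at points tending to $w'$, and $p(\xi_k/2)$ is normal to $K$ at points tending to $w''$. In particular, $p(0)\in N_K(w')\cap N_K(w'')$.
\item[\bf(d)] Every nonzero vector of $N_K(w')\cup N_K(w'')$ with $\zeta=0$ has $\lambda>0$.
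\end{enumerate}
If $K$ is semialgebraic, we can also arrange that $\psi(\xi)=\gamma\xi^2+o(\xi^2)$ with $\gamma>0$.
\end{lemma}
{\bf Proof}. The cone $K^\circ$ is also pointed and nonpolyhedral with nonempty interior. Choose a linear functional $\ell$ that is positive on $K^\circ\setminus\{0\}$, and an interior point $c$ of $K^\circ$ with $\ell(c)=1$. By Klee's theorem, the compact base $K^\circ\cap\{\ell=1\}$ has a plane section $D$ through $c$ that is not a polygon. The infinitely many extreme points of $D$ accumulate at some boundary point $p_0$ from one side along the boundary curve. Let $e$ be the one-sided tangent direction at $p_0$ on that side.

The line $p_0+\R e$ supports $D$ and misses $c$, so $c,p_0,e$ are linearly independent. Complete them to a basis by $f_1,\ldots,f_{n-3}$. Write dual vectors as $\sigma c+\lambda p_0+\xi e+\sum_j\zeta_jf_j$, and use the dual basis for primal vectors. Since $c$ is interior to $K^\circ$ and $-c\notin K^\circ$, assertion (a) follows.

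The supporting line shows that $\sigma\ge0$ on $K^\circ\cap\{\zeta=0\}$. Hence $\psi\ge0$ and $\psi(0)=0$. Tangency of $e$ and the Lipschitz continuity of $\Psi$ give $\psi(\xi)=o(\xi)$ as $\xi\searrow0$. If $\psi(\xi)=0$ for some $\xi>0$, the boundary of $D$ would begin on the chosen side with the segment $[p_0,p_0+\xi e]$, contrary to the choice of $p_0$. Therefore $\psi$ is not affine on any interval $[0,\xi]$ with $\xi>0$. By convexity, this means that $\delta(\xi)>0$.

For $s\in\partial\Psi(1,\xi,0)$, we have $(-1,s)\in K$ and $p(\xi)\in N_K((-1,s))$. These subgradients are bounded. Thus, for a suitable sequence $\xi_k\searrow0$, the points $(-1,s)$ selected for $\xi_k$ and for $\xi_k/2$ converge to some $w'$ and $w''$, respectively. The third coordinates of both limits equal the right derivative of $\psi$ at $0$, which is zero. Their second coordinates vanish because both limits are orthogonal to $p(0)$. A vector $y$ as in (d) consequently has $\sigma=0$, and then $\lambda=\ell(y)>0$.

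It remains to make $w',w''$ integral. Changing the vectors $f_j$ affects neither the curve $p(\cdot)$ nor the subspace $\{\zeta=0\}$. Replacing $f_j$ by $f_j+\la w',f_j\ra c$ makes the last $n-3$ coordinates of $w'$ zero. A further basis change within the span of the new $f_j$ turns the last $n-3$ coordinates of $w''$ into zero or a coordinate vector.

If $K$ is semialgebraic, the boundary of $D$ consists of finitely many points and $C^2$ arcs, not all straight. Choose $p_0$ to be a point of positive curvature. Near it, the boundary has the form $p_0+xe+\theta(x)(c-p_0)$ with $\theta(x)=\gamma x^2+o(x^2)$ and $\gamma>0$. The identity $\psi\big(x/(1-\theta(x))\big)=\theta(x)/(1-\theta(x))$ gives the last assertion.\qed

\medskip
The third lemma turns approximate additivity of a convex function into a complementarity relation. Its constant does not depend on the function or on the scale, which is why no curvature assumption is needed.

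\begin{lemma}\label{l.defect}
Let $\psi:\R\to[0,\infty)$ be convex with $\psi(0)=0$, and put $\delta(x):=\psi(x)-2\psi(x/2)$. Then, for all $x,x'\in\R$,
\[
0\le\min\{\delta(x),\delta(x')\}\le|\psi(x+x')-\psi(x)-\psi(x')|.
\]
\end{lemma}
{\bf Proof}. Convexity gives $\delta\ge0$. After interchanging $x,x'$ and reflecting $\psi$ if necessary, assume that $|x|\le x'$. The case $x=0$ is trivial. If $x>0$, the slope of $\psi$ over $[x',x'+x]$ is at least its slope over $[x/2,x]$. Hence
\[
\psi(x+x')-\psi(x')-\psi(x)\ge2\big(\psi(x)-\psi(x/2)\big)-\psi(x)=\delta(x).
\]
If $x<0$, then $0\le x+x'\le x'$, and so $\psi(x+x')\le\psi(x')$. It follows that $\psi(x)+\psi(x')-\psi(x+x')\ge\psi(x)\ge\delta(x)$.\qed

\medskip
Here is the main construction.

\begin{theorem}\label{t.main}
Let $K\subset\R^n$ be any nonpolyhedral closed convex cone. For every matrix $M\in\R^{r\times d}$, there are a matrix $A$, a direction $w\in K^{5d}\setminus\{0\}$, and an affine mapping $v:\R^d\to\R^{5dn}$ such that
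\begin{equation}\label{f.main}
v(a)\in\Sigma(K^{5d},A,w)\quad\Longleftrightarrow\quad M\bar a=Ma\ \text{ for some }\bar a\in\{0,1\}^d.
\end{equation}
After a linear change of variables in $\R^n$ depending only on $K$, the data $A,w,v$ are rational and computable in polynomial time whenever $M$ is rational. If $K$ is semialgebraic, we can require in addition that $A^\top w=0$.
\end{theorem}
{\bf Proof}. In Steps 1--4, we assume that $K$ is pointed with nonempty interior and use the coordinates of Lemma~\ref{l.model}.\\[0.5ex]
{\bf Step~1}: \emph{Construction.} Write a dual vector $y\in\R^{5dn}$ in blocks
\[
y_{ij}=(\sigma_{ij},\lambda_{ij},\xi_{ij},\zeta_{ij}),\qquad 1\le i\le d,\quad 1\le j\le5.
\]
For each $i$, let the five blocks of $w$ be $(w',w'',w',w'',w')$. Define the linear functionals
\[
\lambda(y):=\lambda_{11},\qquad\alpha_i(y):=\sigma_{i1}-2\sigma_{i2},\qquad\alpha_i'(y):=\sigma_{i3}-2\sigma_{i4}.
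\]
Let $Ry$ be the list of the following quantities, taken over all $i,j$:
\begin{align}
&\zeta_{ij},\qquad\lambda_{ij}-\lambda_{11},\label{R1}\\
&\xi_{i1}-2\xi_{i2},\qquad\xi_{i3}-2\xi_{i4},\qquad\xi_{i5}-\xi_{i1}-\xi_{i3},\label{R2}\\
&\sigma_{i5}-\sigma_{i1}-\sigma_{i3},\label{R3}\\
&\alpha_i(y)+\alpha_i'(y),\label{R4}\\
&M\alpha(y).\label{R5}
\end{align}
Define $v(a)$ by
\[
(\sigma_{i1},\ldots,\sigma_{i5}):=\Big(2a_i,\ \frac{a_i}2,\ 2(1-a_i),\ \frac{1-a_i}2,\ 2\Big),
\]
with all other coordinates zero. At $y=v(a)$, the entries \eqref{R1}--\eqref{R3} vanish, the entries \eqref{R4} equal $1$, and \eqref{R5} equals $Ma$.

The vector $\bar y:=(p(0),\ldots,p(0))$ lies in $\ker R$ and has $\lambda(\bar y)=1$. Let the columns of $A$ be $\bar y$ followed by a basis of $\ker R\cap\ker\lambda$. For rational $M$, Gaussian elimination produces such a rational matrix in polynomial time. By Lemma~\ref{l.attain}, applied to $K^{5d}$, it suffices to determine when $Rv(a)$ is attainable.\\[0.5ex]
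{\bf Step~2}: \emph{A Boolean solution gives attainability.} Suppose that $\bar a\in\{0,1\}^d$ and $M\bar a=Ma$. Put $t_k:=\delta(\xi_k)$, so that $t_k>0$ and $t_k\to0$. For each $i$, set $x:=\bar a_i\xi_k$ and $x':=(1-\bar a_i)\xi_k$, and let
\[
(y^k_{i1},\ldots,y^k_{i5}):=\big(p(x),\,p(x/2),\,p(x'),\,p(x'/2),\,p(\xi_k)\big).
\]
One of $x,x'$ is $\xi_k$ and the other is zero. By Lemma~\ref{l.model}(c), the vectors $y^k$ are therefore normal to $K^{5d}$ at points tending to $w$. Moreover, $y^k\to\bar y$, and substitution in \eqref{R1}--\eqref{R5} gives $Ry^k=t_kRv(a)$. Thus $Rv(a)$ is attainable.\\[0.5ex]
{\bf Step~3}: \emph{Attainability gives a Boolean solution.} Take sequences satisfying \eqref{f.attain} with $\beta=Rv(a)$. Their limit $y\ne0$ lies in $N_{K^{5d}}(w)\cap\ker R$. Applying Lemma~\ref{l.model}(d) to a nonzero block and using \eqref{R1}, we find $\lambda(y)>0$. After dividing $y^k$ by $\lambda(y^k)$, we may assume that
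\begin{equation}\label{f.normalized}
\lambda^k_{11}=1,\qquad Ry^k=t_kRv(a)+o(t_k).
\end{equation}
For large $k$, each block $y^k_{ij}$ is normal to $K$ at a nonzero point. It therefore lies on the boundary of $K^\circ$, which is the graph of $\Psi$. Since $\Psi$ is globally Lipschitz, the entries \eqref{R1} of \eqref{f.normalized} yield
\[
\sigma^k_{ij}=\psi(\xi^k_{ij})+o(t_k).
\]
Fix $i$, and write $x_k:=\xi^k_{i1}$ and $x_k':=\xi^k_{i3}$. The entries \eqref{R2} and the Lipschitz continuity of $\psi$ give
\[
\alpha_i(y^k)=\delta(x_k)+o(t_k),\qquad\alpha_i'(y^k)=\delta(x_k')+o(t_k).
\]
In the same way, the entries \eqref{R3} and \eqref{R4} become
\[
\psi(x_k+x_k')-\psi(x_k)-\psi(x_k')=o(t_k),\qquad\delta(x_k)+\delta(x_k')=t_k+o(t_k).
\]
By Lemma~\ref{l.defect}, the smaller of $\delta(x_k)$ and $\delta(x_k')$ is $o(t_k)$. Hence the distance from $\alpha_i(y^k)/t_k$ to $\{0,1\}$ tends to zero for every $i$. Along a subsequence, $\alpha(y^k)/t_k$ converges to some $\bar a\in\{0,1\}^d$, and the entries \eqref{R5} give $M\bar a=Ma$. This proves \eqref{f.main}.\\[0.5ex]
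{\bf Step~4}: \emph{Semialgebraic cones.} Append the entry $\la w,y\ra$ to $Ry$ before choosing $A$. We still have $R\bar y=0$, and now $A^\top w=0$. Step~3 is unaffected. For the vectors of Step~2, the expansion $\psi(\xi)=\gamma\xi^2+o(\xi^2)$ gives
\[
\frac{\la w,y^k\ra}{t_k}=-d\,\frac{2\psi(\xi_k)+\psi(\xi_k/2)}{\psi(\xi_k)-2\psi(\xi_k/2)}\longrightarrow-\frac{9d}2=\la w,v(a)\ra.
\]
Thus \eqref{f.attain} also holds in the new entry.\\[0.5ex]
{\bf Step~5}: \emph{General cones.} In suitable coordinates, $K=K_1\times\R^{n_1}\times\{0\}^{n_2}$, where $K_1$ is pointed, nonpolyhedral, and has nonempty interior in its own space. It is semialgebraic if $K$ is. Construct the data for $K_1$, extend $w$, $v(a)$, and $\bar y$ by zeros, and append all the extra dual coordinates to $Ry$. These coordinates tend to zero in \eqref{f.attain}, so deleting them gives sequences for $K_1^{5d}$ with a nonzero limit. Conversely, sequences for $K_1^{5d}$ extend by zeros. Attainability is therefore unchanged, and we choose $A$ as in Step~1.\qed

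\begin{corollary}\label{c.lower}
Let $K$ be a nonpolyhedral closed convex cone.
\begin{enumerate}
\item[\bf(a)] For every $d$, some irregular set $\Sigma(K^{5d},A,w)$ is not a union of fewer than $2^d$ convex sets.
\item[\bf(b)] In the coordinates of Theorem~{\rm\ref{t.main}}, the following problem is coNP-hard: given $N$, a rational $w\in K^N\setminus\{0\}$, and a rational mapping $F$ of the form \eqref{f.family}, decide whether $F+\Delta_{K^N}$ is metrically 2-regular relative to $w$. If $K$ is semialgebraic, this remains true under the restriction $F'(0)w=0$.
\end{enumerate}
\end{corollary}
{\bf Proof}. For (a), let $M$ be the identity. The preimage under $v(\cdot)$ of a convex subset of the irregular set is a convex subset of $\{0,1\}^d$, so it has at most one point. All $2^d$ points must be covered.

For (b), use positive one-in-three satisfiability, which is NP-complete \cite[Problem~LO4]{GJ79}. Its input is a $0/1$ matrix $M$ with three ones in each row, and it asks whether $M\bar a=(1,\ldots,1)$ for some $\bar a\in\{0,1\}^d$. Take $a=(1/3,\ldots,1/3)$ in \eqref{f.main}. Metric 2-regularity then holds exactly when the instance has no solution.\qed

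\medskip
Since powers of polyhedral cones are polyhedral, Corollaries~\ref{c.poly} and \ref{c.lower} give the announced dichotomy. In particular, a closed convex cone is polyhedral if and only if all irregular sets over its powers are unions of at most two convex sets.

\begin{remark}
The change of variables serves only to make the data rational. It is unnecessary for the Lorentz cone $\{u\in\R^3\mid u_1\ge\|(u_2,u_3)\|\}$, where Lemma~\ref{l.model} works with the rational basis $c=(-1,0,0)$, $p_0=(-1,1,0)$, $e=(0,0,1)$.\qed
\end{remark}

\begin{remark}
In the constructed systems, $Ae_1=\bar y$ belongs to the polar cone, so the LSV function vanishes at the origin. Unless $\mathrm P=\mathrm{NP}$, no lower estimate of its subderivative computable in polynomial time can therefore be positive whenever the subderivative is positive. This limits any sharpening of \cite[Theorems~2 and 3]{JM}.

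We also have $\la Be_1,w\ra=-9d/2<0$. By \eqref{f.tangent}, these directions are not tangent to the solution set. Stability theorems such as those of \cite{IKS18} use directions in $\ker F'(0)$ without requiring tangency.\qed
\end{remark}

\section{Gfrerer Regularity of Conic Constraint Systems}\label{sec.gfrerer}

The same construction applies to inclusions $G(x)\in K^N$. Directions of the form $(\omega,0)$ are of particular interest, since they are the ones used for optimality conditions in \cite{BM25,Gf14}.

\begin{theorem}\label{t.gfrerer}
Let $K$ be a nonpolyhedral closed convex cone in the coordinates of Theorem~{\rm\ref{t.main}}. Given $N$, a rational quadratic mapping $G$ with $G(0)=0$, and a rational direction $(\omega,\eta)$ with $\omega\ne0$, it is coNP-hard to decide whether $G-K^N$ is Gfrerer regular relative to $(\omega,\eta)$. If $K$ is semialgebraic, this remains true for $\eta=0$.
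\end{theorem}
{\bf Proof}. Take $N=5d$ and the data $R,\lambda,w$ from the proof of Theorem~\ref{t.main}, and put $\beta:=Rv(a)$. Identify $\lambda$ with a vector. For any coordinate vector $\omega$, define
\[
G(x):=R^\top x-\varphi_{\omega,\beta}(x)\lambda,\qquad\eta:=R^\top\omega-w.
\]
A point $(t\omega',t\eta')$ lies in the graph of $G-K^N$ exactly when $G(t\omega')-t\eta'=t\tilde w$ with $\tilde w\in K^N$. As $t\searrow0$ and $\omega'\to\omega$, the relations $\eta'\to\eta$ and $\tilde w\to w$ are equivalent. Furthermore,
\[
\nabla G(t\omega')y=Ry-t\lambda(y)\beta+o(t)
\]
uniformly for $\|y\|=1$. By \eqref{f.regG} and compactness of the unit sphere, Gfrerer regularity fails if and only if $\beta$ is attainable. The reduction in Corollary~\ref{c.lower}(b) now applies. In the semialgebraic case, $w^\top$ is a row of $R$, and choosing $\omega$ to select this row gives $\eta=0$.\qed

\medskip
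For a single semidefinite constraint of growing size, the subderivative can be prescribed exactly. Let $\Sym^d$ be the space of symmetric $d\times d$ matrices with the Frobenius norm, and let $\Sym^d_+$ be its positive semidefinite cone. The class $\forall\R$ consists of the complements of the problems in $\exists\R$, the class associated with the existential theory of the reals. It contains coNP.

\begin{proposition}\label{p.sdp}
Given $Q_1,\ldots,Q_r\in\Sym^d$, define
\[
G(x_0,\ldots,x_r):=\begin{pmatrix}x_0I+\sum_{l=1}^rx_lQ_l&0\\0&-x_0^2/2\end{pmatrix}.
\]
For $S:=G-\Sym^{d+1}_+$ and $\omega:=(1,0,\ldots,0)$, we have
\begin{equation}\label{f.sdp}
\kappa_S(\omega,0)^2=\min_{h\in\R^d}\Big\{(\|h\|^2-1)^2+\sum_{l=1}^r(h^\top Q_lh)^2\Big\}.
\end{equation}
For rational $Q_l$ and variable $d,r$, deciding Gfrerer regularity of $S$ relative to $(\omega,0)$ is $\forall\R$-hard.
\end{proposition}
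{\bf Proof}. Only normals at matrices tending to $G'(0)\omega=\operatorname{diag}(I,0)$ enter $\kappa_S(\omega,0)$. Such matrices eventually have rank at least $d$. Their unit normals, if any, are $Y=-(g,\theta)(g,\theta)^\top$ with $\|g\|^2+\theta^2=1$ and $g\to0$. For $x=t\omega+o(t)$ and $h:=g/\sqrt t$, we get
\[
-t^{-1}\nabla G(x)Y=\big(\|h\|^2-1,\ h^\top Q_1h,\ldots,h^\top Q_rh\big)+o(1).
\]
By \eqref{f.regG}, this proves ``$\ge$'' in \eqref{f.sdp}. Conversely, fix $h$ and put $g=\sqrt t\,h$ and $\theta=(1-t\|h\|^2)^{1/2}$. Then $Y$ is normal at $I+Y$, which tends to $\operatorname{diag}(I,0)$. This proves ``$\le$''. The minimum exists by coercivity.

Thus regularity fails exactly when the forms $h^\top Q_lh$ have a common nonzero root. Deciding whether rational polynomials of degree at most two in a vector $s$ have a common root in the unit ball is $\exists\R$-complete \cite{Sc13}. Homogenize these polynomials to degree two with a variable $s_0$, and append the form $\|s\|^2+s_*^2-s_0^2$ with one further variable $s_*$. The resulting forms have a common nonzero root exactly when the original instance is solvable.\qed

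\section{Limits of Pointbased Criteria over Convex Sets}\label{sec.jets}

A closed convex cone is determined by its normal cone at the origin, so the preceding obstruction concerns the cost of using the available information. For general convex sets, the usual local information is itself insufficient, even in directions tangent to the solution set. The \emph{unit normal bundle} of $C$ is the set of pairs $(u,y)$ with $y\in N_C(u)$ and $\|y\|=1$.

Fix $n\ge1$. Write points of $\R^{n+2}$ as $(p,q,r)\in\R^n\times\R\times\R$, and define
\[
G(x):=\big(x,\,0,\,\tfrac12\|x\|^2\big),\qquad F(p,q,r):=\big(q,\ r-\tfrac12\|p\|^2\big).
\]

\begin{theorem}\label{t.jets}
For every nonempty closed cone $W\subset\R^n$, not necessarily convex, there is a closed convex set $C_W\subset\R^{n+2}$ with $C^1$ boundary and the following properties.
\begin{enumerate}
\item[\bf(a)] We have $N_{C_W}(0)=\R_+\bar y$ with $\bar y:=(0,0,-1)$. Near $(0,\bar y)$, the unit normal bundle is a $C^\infty$ manifold with a parametrization whose Taylor series at that point does not depend on $W$.
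\item[\bf(b)] We have $G(x)\in C_W$ for all small $x$. For $S:=G-C_W$ and every $w\ne0$,
\[
\kappa_S(w,0)=\inf_\eta\kappa_S(w,\eta)=\di[w,W].
\]
Hence metric 2-regularity of $S$ relative to $w$ and Gfrerer regularity relative to $(w,0)$ are both equivalent to $w\notin W$.
\item[\bf(c)] For $w\ne0$, the direction $(w,0,0)$ is tangent to $C_W\cap F^{-1}(0)$, and $F+\Delta_{C_W}$ is metrically 2-regular relative to it if and only if $w\notin W$.
\end{enumerate}
\end{theorem}
{\bf Proof}. We encode $W$ in a convex-concave function whose Taylor series vanishes, and then take a partial conjugate.\\[0.5ex]
{\bf Step~1}: \emph{The convex-concave function.} Choose an even convex function $h\in C^\infty(\R)$ that vanishes on $[-1,1]$ and satisfies $h'(3)=1$, with $h''$ compactly supported and positive on $[2,3]$. The function $H(P):=h(\|P\|)$ on $\R^n$ is smooth and convex, and each of its derivatives of positive order is bounded. Choose a smooth function $\chi\ge0$ with compact support in $(2,3)$ and $\chi(5/2)=3$. For $\|v\|\le1$, put
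\[
\Lambda_v(P,T):=H(P+\chi(T)v)-\mu h(T).
\]
The second $T$-derivative of the first term is uniformly bounded and vanishes for $T\notin[2,3]$. We can thus fix $\mu$ so large that every $\Lambda_v$ is concave in $T$. These functions are convex in $P$, vanish near the origin, and do not depend on $T$ for $|T|\le1$. Each of their derivatives of positive order is bounded uniformly in $v$.

If $W=\{0\}$, let $v^j:=0$. Otherwise choose unit vectors $v^j\in W$ such that every unit vector of $W$ is a cluster point of the sequence. Let $g$ be the smooth function with $g(0)=g'(0)=0$ and $g''(s)=e^{-1/s^2}$ for $s\ne0$. With $\tau_j:=2^{-j^2}$, define
\[
L(p,s):=-g(s)+\sum_{j\ge1}\tau_j8^{-j}\Lambda_{v^j}(8^jp,4^js).
\]
Since $\sum_j\tau_j8^{jk}<\infty$ for every $k$, the series converges locally uniformly with all its derivatives. Hence $L$ is $C^\infty$, and it vanishes at the origin together with all its derivatives. It is convex in $p$ and strictly concave in $s$. Denoting partial derivatives by subscripts, we also have $L_s(p,0)=0$ for all $p$.

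The intervals $(2\cdot4^{-j},3\cdot4^{-j})$ are disjoint, so at most one term is nonzero in the sum
\[
L_p(0,s)=\sum_{j\ge1}\tau_j\,h'(\chi(4^js))\,v^j.
\]
With $s_j:=\frac52\,4^{-j}$, this gives
\begin{equation}\label{f.Lp}
L_p(0,s)\in W\ \text{ for all }s,\qquad L_p(0,s_j)=\tau_jv^j.
\end{equation}
Terms with index $i<j$ do not contribute to $L_s(0,s_j)$, because $4^is_j<1$. For some constant $c$, we therefore have
\begin{equation}\label{f.Ls}
|L_s(0,s_j)|\le e^{-1/s_j^2}+c\sum_{i\ge j}\tau_i2^{-i}=o(\tau_j).
\end{equation}
Finally, the Hessian of $L$ is continuous and vanishes at the origin, so
\begin{equation}\label{f.flat}
\nabla L(p,s)=\nabla L(0,s)+o(\|p\|)\quad\text{as }(p,s)\to0.
\end{equation}
{\bf Step~2}: \emph{The convex set.} Let $C_W$ be the epigraph of the finite convex function
\[
f(p,q):=\max_{|s|\le1}\{qs+L(p,s)\}.
\]
The maximizer $s=s(p,q)$ is unique and hence continuous in $(p,q)$. The differentiation rule for maxima \cite[Theorem~10.31]{RW} shows that $f$ is $C^1$ with $\nabla f(p,q)=(L_p(p,s),s)$. A number $s\in(-1,1)$ is the maximizer exactly when $q=-L_s(p,s)$. In particular, $s(p,0)=0$ and $f(p,0)=L(p,0)=o(\|p\|^2)$. Thus $f(0)=0$, $\nabla f(0)=0$, and $G(x)\in C_W$ for small $x$.

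Near $(0,\bar y)$, the unit normal bundle is parametrized homeomorphically by
\[
(p,s)\longmapsto\left((p,\,-L_s,\,L-sL_s),\ \frac{(L_p,s,-1)}{\|(L_p,s,-1)\|}\right),
\]
where $L$ and its derivatives are evaluated at $(p,s)$. This smooth mapping has the same Taylor series at the origin as
\[
(p,s)\longmapsto\Big((p,0,0),\ (0,s,-1)/\sqrt{1+s^2}\Big).
\]
In particular, it is an immersion there. This proves (a).\\[0.5ex]
{\bf Step~3}: \emph{Proof of {\rm(b)}.} The value in \eqref{f.regG} is infinite at interior points $u$ of $C_W$. At a boundary point $u=(p,q,f(p,q))$, it is
\begin{equation}\label{f.regW}
\Reg(x,G(x)-u;S)=\frac{\|L_p(p,s)-x\|}{\|(L_p(p,s),s,-1)\|},\qquad s=s(p,q).
\end{equation}
Along any sequence entering $\kappa_S(w,\eta)$, we have $x=tw+o(t)$ and $u=O(t)$. Hence $s\to0$, and the denominator tends to $1$. By \eqref{f.Lp} and \eqref{f.flat}, $\di[L_p(p,s),W]=o(t)$. It follows that $\kappa_S(w,\eta)\ge\di[w,W]$ for every $\eta$.

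Let $\bar v$ be a point of $W$ nearest to $w$. If $\bar v=0$, take $s=0$ and any $t\searrow0$. Otherwise take $s=s_j$ and $t=\tau_j/\|\bar v\|$ along a subsequence with $v^j\to\bar v/\|\bar v\|$. In either case, put
\[
x=p=tw,\qquad q=-L_s(p,s),\qquad u=(p,q,f(p,q)).
\]
Relations \eqref{f.Lp}--\eqref{f.flat} give $L_p(p,s)=t\bar v+o(t)$ and $q=o(t)$. Since $\nabla f(0)=0$, we also have $f(p,q)=o(t)$, and so $G(x)-u=o(t)$. Formula \eqref{f.regW} now yields $\kappa_S(w,0)\le\|\bar v-w\|$. Finally, $0\in DS(0|0)(w)$ because $G(tw)\in C_W$ for small $t$.\\[0.5ex]
{\bf Step~4}: \emph{Proof of {\rm(c)}.} Tangency follows from $F(G(tw))=0$. For $u=(p,q,r)$, we have $\nabla F(u)z=(-z_2p,z_1,z_2)$. If $w\in W$, use the points $u$ from Step~3 with $\bar v=w$, and choose $z$ to be a positive multiple of $(s,-1)$. The value in \eqref{f.regF} is then at most $\|p-L_p(p,s)\|=o(t)$, so regularity fails.

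Conversely, suppose that this value is $o(t)$ along points $u=t(w,0,0)+o(t)$ of $C_W$. Since $\|\nabla F(u)z\|\ge\|z\|$, these points eventually lie on the boundary. There are unit vectors $z$ and numbers $\theta\ge0$ with
\[
(-z_2p,z_1,z_2)=\theta\,(L_p(p,s),s,-1)+o(t).
\]
The last two components give $\theta\to1$ and $z_2=-\theta+o(t)$. The first component then gives $p=L_p(p,s)+o(t)$. By \eqref{f.Lp} and \eqref{f.flat}, we conclude that $w\in W$.\qed

\begin{example}
For $W=\{0\}$, the system $G(x)\in C_W$ is metrically 2-regular in every direction. For $W=\R^n$, it is so in none. The two sets have the same tangent and normal cones at the origin. At every $(0,y)$ with a nonzero normal $y$, the graphs of their normal cone mappings are smooth manifolds with contact of infinite order. Their graphical derivatives and coderivatives at these points therefore agree. Adding these objects, or derivatives of any order of the unit normal bundle at $(0,\bar y)$, to \cite[Proposition~4]{JM} cannot produce a characterization for all closed convex sets.\qed
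\end{example}

\section{Conclusions and Future Research}\label{sec.conc}

For equations constrained to a closed convex cone, the sufficient conditions of \cite{JM} can be turned into exact convex criteria at the origin if the cone is polyhedral or the direction is tangent to the solution set. Once arbitrary directions are allowed, the powers of every nonpolyhedral cone produce irregular sets with exponentially many convex pieces and, in suitable coordinates, a coNP-hard decision problem. For general convex sets, the Taylor series of the unit normal bundle is insufficient even in tangent directions.

Our lower bound for directions in $\ker F'(0)$ uses a plane section with a point of positive curvature. We do not know whether it holds for every nonpolyhedral cone. It would also be useful to determine the complexity when the number of equations is fixed, and to identify structured variational systems in which the construction of Section~\ref{sec.lower} cannot occur.

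\end{document}
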